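# A Krylov Solver without Semi-Convergence for Linear Discrete Ill-Posed Problems with Gaussian White Noise of Known Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov solvers such as LSQR semi-converge on linear discrete ill-posed problems, so they must be stopped at the right iteration. We show that this can be avoided when the noise is Gaussian white with known variance $\eta^2$. We split the right-hand side into two independent copies, run Lanczos bidiagonalization on one, and estimate the coordinates of the true solution from the other. The solver has short recurrences and uses two matrix-vector products per iteration. In exact arithmetic, for every matrix of full column rank and every true solution, its error never increases, with any prescribed probability less than one.

If the singular values satisfy $\sigma_j\sim\zeta j^{-\alpha}$ with $\alpha>1/4$, its mean square error is asymptotically no larger than that of the best monotone filter for the given solution, with constant one. This holds for bounded solutions whose effective dimension $N$ grows like a power of $1/\eta$, and any fixed tolerance is reached in $O(N^{\alpha/(\alpha+1)}\log(1/\eta))$ iterations. For these spectra and fine discretizations, the solver attains Pinsker's minimax constant. Under the discrete Picard model it also improves on the best truncated SVD solution, and no vector in a Krylov subspace of dimension $o(N)$ is asymptotically better. For geometrically decaying singular values we obtain the truncated SVD accuracy only up to a logarithmic factor. The main tool is a theorem showing that a small Ritz value certifies that the Krylov subspace already contains the relevant filtered solutions to high accuracy.

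## 1. Introduction and Preliminaries

We study the linear discrete ill-posed problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad b=Ax_{true}+e,\qquad A\in\mathbb R^{m\times n}. \tag{1.1}
$$
Throughout, $A$ has full column rank and is scaled so that $\|A\|\le1$, the noise is $e\sim N(0,\eta^2I)$ with $\eta>0$ known, and arithmetic is exact.

Let $(\sigma_i,u_i,v_i)$ be the singular triplets of $A$, with $\sigma_1\ge\dots\ge\sigma_n>0$. Multiple singular values are allowed. Put $\lambda_i=\sigma_i^2$ and $\xi_i=v_i^Tx_{true}$. A filter $f=(f_1,\dots,f_n)$ defines a regularized solution and its mean square error,
$$
x^f(b)=\sum_{i=1}^n f_i\frac{u_i^Tb}{\sigma_i}v_i,\qquad
R(f)=\sum_{i=1}^n\Big[(1-f_i)^2\xi_i^2+f_i^2\frac{\eta^2}{\lambda_i}\Big]. \tag{1.2}
$$
There are three natural standards of accuracy, $R_{tsvd}\ge R_{mon}\ge W$, all of which depend on the unknown $x_{true}$.

- $R_{tsvd}$ is the minimum of $R(f)$ over the truncated SVD (TSVD) filters with at least one term.
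- $R_{mon}$ is the minimum over all monotone filters $1\ge f_1\ge\dots\ge f_n\ge0$. These include the TSVD, Tikhonov and iterated Tikhonov filters with every parameter value.
- $W$ is the minimum over all filters. It is attained by the Wiener filter, and
$$
W=\sum_{i=1}^n\gamma_i,\qquad \gamma_i=\frac{\eta^2\xi_i^2}{\eta^2+\lambda_i\xi_i^2}. \tag{1.3}
$$

Problem (1.1) is called severely ill-posed if the $\sigma_j$ decay geometrically. If they decay like $j^{-\alpha}$, it is called moderately ill-posed for $\alpha>1$ and mildly ill-posed for $\alpha\le1$. The usual model for the discrete Picard condition is
$$
|\xi_i|=\sigma_i^{\beta},\qquad\beta>0; \tag{1.4}
$$
see [13, 16]. Under (1.4) the Wiener filter is monotone, so $R_{mon}=W$.

For large problems the SVD is unavailable. One then uses LSQR [21], CGME, LSMR or their hybrid variants [7], which take their $k$th iterates from
$$
\mathcal V_k^R=\mathcal K_k(A^TA,A^Tb).
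$$
Without additional regularization, their errors first decrease and then grow. Björck and Eldén [3] asked for which problems this approach works and how it should be stopped.

Jia [16] asked whether these solvers can find a best possible filtered solution, with the best TSVD solution as the standard. He estimated the angles between $\mathcal V_k^R$ and $\mathcal V_k=\operatorname{span}\{v_1,\dots,v_k\}$. For moderately and mildly ill-posed problems he found that the largest angle soon approaches $\pi/2$, and he connected this with the appearance of small Ritz values. Nevertheless LSQR matched TSVD in his experiments, in one case with 24 iterations against 9241 singular vectors. This suggests that a small Krylov subspace contains very good approximations to $x_{true}$, and it leads to the question of this paper:

*Is there a Krylov solver whose error never increases and which still reaches the best filtering accuracy, without the SVD and without knowing the smoothness of $x_{true}$?*

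Earlier work gives parts of such a result. Nemirovskii [19] and Hanke [12] proved order optimality of stopped conjugate gradients for deterministic noise. For white noise, Hucker and Reiß [14] proved minimax rates for an oracle stopping index and, under restrictions on the dimension, for a data-driven one. Hucker, Reiß and Stark [15] compared the prediction error with that of gradient flow. These bounds hold up to constant factors and depend on stopping. The monotone error rule [11] and projections onto stripes [23] give decreasing errors under a deterministic noise bound. Cavalier and Tsybakov [6] attained $R_{mon}$ with constant one by a blockwise Stein rule, which uses the SVD.

The closest work in spirit is that of Lu, Goodhill and Hu [18]. They minimize a leave-one-out estimate of the prediction risk over a Krylov subspace, in random design regression with dimension proportional to the sample size. Their algorithms take $O(n^3)$ operations or more. The SURE-LET method [4] similarly optimizes a risk estimate over a small linear family of estimators.

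Under the standing assumptions above, we prove the following.

1. For every $A$ and $x_{true}$, the error of Algorithm 1 is nonincreasing over all iterations with probability at least $1-2\delta$, where $\delta$ is chosen by the user (Theorem 3.1).
2. If $\sigma_j\sim\zeta j^{-\alpha}$ with $\alpha>1/4$, the iterates attain $R_{mon}$ with a leading constant arbitrarily close to one, up to an explicit remainder (Theorem 5.1). For bounded $x_{true}$, the remainder is negligible if the effective dimension grows like a power of $1/\eta$.
3. For the same spectra and fine discretizations, the solver attains Pinsker's constant (Corollary 5.3). Under (1.4) with $2\alpha\beta>1$, it attains $W$, which is also the asymptotic mean square distance from $x_{true}$ to $\mathcal V_k^R$ for a wide range of $k$ (Corollary 5.2).
4. If the ratios $\sigma_i/\sigma_{i+1}$ are bounded and bounded away from one, the solver attains $R_{tsvd}$ up to a logarithmic factor, with high probability (Theorem 5.4).

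Several ingredients are known. Splitting a Gaussian observation into independent copies appears in Nemirovski's work on aggregation [20] and is now called data fission [17]. The recurrence is that of Craig's method [8], with a range restricted starting vector as in [12]. The facts we use about soft thresholding are due to Donoho and Johnstone [9, 10]. To our knowledge, their combination into a solver, Theorem 4.3(b), and the resulting accuracy bounds are new.

Section 2 describes the algorithm, and Section 3 proves that it does not semi-converge. Section 4 studies the approximation accuracy of the Krylov subspaces. Section 5 treats the three kinds of ill-posed problems, and Section 6 concludes.

We write $\mathcal K_k(H,y)=\operatorname{span}\{y,Hy,\dots,H^{k-1}y\}$, $\operatorname{dist}(x,\mathcal X)$ for the distance from $x$ to a subspace $\mathcal X$, and $\mathbb E$ for expectation. We also put
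$$
\operatorname{soft}(y,T)=\operatorname{sign}(y)\max\{|y|-T,0\},\qquad S(j)=\sum_{i\le j}\lambda_i^{-1}.
$$

## 2. The algorithm

Fix $0<\tau\le1$ and $0<\delta\le1/2$. Draw $w\sim N(0,\eta^2I)$ independently of $b$, and set
$$
b'=b+\tau w,\qquad b''=b-\tau^{-1}w .
$$
The noise vectors $e'=e+\tau w$ and $e''=e-\tau^{-1}w$ are jointly Gaussian and uncorrelated, hence independent. They are white, with variances
$$
\eta'^2=(1+\tau^2)\eta^2,\qquad \eta''^2=(1+\tau^{-2})\eta^2 .
$$
For small $\tau$, the copy $b'$ is almost as accurate as $b$, and we use it to build the subspace. The copy $b''$ is much noisier, but it is used only to estimate a small number of coordinates.

**Algorithm 1.** Set $p_1=AA^Tb'/\|AA^Tb'\|$, $\beta_1=0$, $x_0=q_0=0$ and $g_0=0$. For $j=1,2,\dots$:

1. $\alpha_jq_j=A^Tp_j-\beta_jq_{j-1}$, with $\alpha_j>0$ and $\|q_j\|=1$;
2. $g_j=(p_j-\beta_jg_{j-1})/\alpha_j$;
3. $T_j=\eta''\|g_j\|\sqrt{2\log(j^2\|g_j\|^2/\delta)}$;
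4. $x_j=x_{j-1}+\operatorname{soft}(g_j^Tb'',T_j)\,q_j$;
5. $\beta_{j+1}p_{j+1}=Aq_j-\alpha_jp_j$, with $\beta_{j+1}\ge0$ and $\|p_{j+1}\|=1$.

Steps 1 and 5 are Lanczos bidiagonalization. Since $p_1$ lies in the range of $A$, the process ends with $\beta_{n_0+1}=0$ for some $n_0\le n$. We put $x_k=x_{n_0}$ for $k>n_0$. For $k\le n_0$, the vectors $q_1,\dots,q_k$ form an orthonormal basis of
$$
\mathcal W_k=\mathcal K_k(A^TA,A^TAA^Tb')\subset\mathcal K_{k+1}(A^TA,A^Tb').
$$
We set $\mathcal W_0=\{0\}$. By induction,
$$
A^Tg_j=q_j, \tag{2.1}
$$
and in particular $\|g_j\|\ge1$.

Let $P_k=(p_1,\dots,p_k)$, and let $\bar B_k$ be the $k\times k$ lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$. Then
$$
(g_1,\dots,g_k)=P_k\bar B_k^{-T},\qquad \bar B_k\bar B_k^T=P_k^TAA^TP_k .
$$
We call the eigenvalues of $\bar B_k\bar B_k^T$ the Ritz values, and denote the smallest by $\theta_k$. They are on the scale of the $\lambda_i$, and $\theta_k\ge\lambda_n$. We have
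$$
\|g_j\|^2\le\theta_k^{-1}\quad(j\le k),\qquad \sum_{j\le k}\|g_j\|^2=\operatorname{trace}(\bar B_k\bar B_k^T)^{-1}\le k/\theta_k . \tag{2.2}
$$

Define the measure $\nu$ by placing the mass $\nu_i=\lambda_i^2(u_i^Tb')^2$ at each $\lambda_i$, and put $\|\chi\|_\nu^2=\int\chi^2d\nu$. Its total mass is $\|AA^Tb'\|^2$. The Ritz values are the zeros of the $k$th orthogonal polynomial of $\nu$. They are simple, and the closed interval between any two of them contains some $\lambda_i$ [24, Chapter 3].

## 3. An elementary analysis on the decrease of the error

**Theorem 3.1.** *For every $A$ and $x_{true}$ in (1.1), the following hold.*

*(a) With probability at least $1-2\delta$, simultaneously for all $k\ge1$,*
$$
\|x_k-x_{true}\|^2\le\|x_{k-1}-x_{true}\|^2-\|x_k-x_{k-1}\|^2, \tag{3.1}
$$
$$
\|x_k-x_{true}\|^2\le\min_{0\le j\le\min\{k,n_0\}}\Big[\operatorname{dist}(x_{true},\mathcal W_j)^2+4\sum_{i\le j}T_i^2\Big]. \tag{3.2}
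$$

*(b) For every $k$,*
$$
\mathbb E\big[\|x_k-x_{true}\|^2\,\big|\,b'\big]\le\min_{0\le j\le\min\{k,n_0\}}\Big[\operatorname{dist}(x_{true},\mathcal W_j)^2+2\sum_{i\le j}T_i^2\Big]+\eta''^2. \tag{3.3}
$$

*Proof.* Condition on $b'$, which fixes all $q_j$, $g_j$ and $T_j$. Put $d_j=q_j^Tx_{true}$ and $\hat d_j=\operatorname{soft}(g_j^Tb'',T_j)$. By (2.1),
$$
g_j^Tb''=d_j+g_j^Te''\sim N(d_j,\varsigma_j^2),\qquad\varsigma_j=\eta''\|g_j\|.
$$
By orthonormality, for $k\le n_0$,
$$
\|x_k-x_{true}\|^2=\operatorname{dist}(x_{true},\mathcal W_k)^2+\sum_{j\le k}(\hat d_j-d_j)^2 . \tag{3.4}
$$

The probability that $|g_j^Te''|>T_j$ is at most $\exp(-T_j^2/(2\varsigma_j^2))\le\delta/j^2$. Hence, with probability at least $1-2\delta$, every interval $[g_j^Tb''-T_j,\;g_j^Tb''+T_j]$ contains $d_j$. The number $\hat d_j$ is the point of this interval nearest to zero, so
$$
(\hat d_j-d_j)^2\le d_j^2-\hat d_j^2,\qquad|\hat d_j-d_j|\le2T_j .
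$$
With (3.4), the first inequality gives (3.1). The second gives the bound in (3.2) at $k=j$, and (3.1) extends it to all larger $k$.

For (b), let $Z$ be standard normal and put $\mathcal R(d)=\mathbb E(\operatorname{soft}(d+\varsigma Z,T)-d)^2$. This function is even, and $\mathcal R'(d)=2d\,\mathbb P(|d+\varsigma Z|\le T)$. Therefore
$$
\mathcal R(d)\le\mathcal R(0)+d^2,\qquad \mathcal R(d)\le\mathcal R(\infty)=\varsigma^2+T^2 .
$$
The normal density satisfies $\varphi(u+a)\le\varphi(u)\exp(-a^2/2)$ for $u,a\ge0$, so $\mathcal R(0)\le\varsigma^2\exp(-T^2/(2\varsigma^2))$. Since $\varsigma_i\le T_i$, the conditional mean of $(\hat d_i-d_i)^2$ is at most $2T_i^2$, and it is also at most $d_i^2+\delta\eta''^2/i^2$. Use the first bound for $i\le j$ and the second for $i>j$ in (3.4). ∎

**Remark 3.1.** By (3.1), there is no semi-convergence, even if the process is run to termination. By (3.2), the iterate is as accurate as the orthogonal projection of $x_{true}$ onto $\mathcal W_j$, up to a computable term.

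A decreasing error is of little value unless it decreases far enough. In view of (2.2), we must show that $\mathcal W_j$ approximates $x_{true}$ well *before* $\theta_j$ becomes too small. An a priori iteration count does not show this, because the Ritz values can fall much faster when the singular values are clustered or multiple.

## 4. The smallest Ritz value and the approximation accuracy of the Krylov subspaces

We begin with two lemmas. The first is a form of Nemirovskii's argument [19]. The second is a version of the estimates for Lagrange polynomials in [16, Section 4].

**Lemma 4.1.** *For $1\le k\le n_0$, let $\chi_k(\lambda)=\prod(1-\lambda/\theta)$, where $\theta$ runs over the $k-1$ Ritz values other than $\theta_k$. Then*
$$
\|\chi_k\|_\nu^2\le2\,\nu([0,2\theta_k]).
$$

*Proof.* We have $|\chi_k|\le1$ on $[0,2\theta_k]$. Orthogonality gives $\int(\lambda-\theta_k)\chi_k^2d\nu=0$. Hence
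$$
\theta_k\int_{\lambda>2\theta_k}\chi_k^2d\nu\le\int_{\lambda>\theta_k}(\lambda-\theta_k)\chi_k^2d\nu=\int_{\lambda<\theta_k}(\theta_k-\lambda)\chi_k^2d\nu\le\theta_k\,\nu([0,\theta_k]).
$$
Divide by $\theta_k$ and add the integral over $[0,2\theta_k]$. ∎

**Lemma 4.2.** *Let $t_1>\dots>t_r>0$ satisfy $t_l/t_{l+1}\ge\varrho>1$, and let $L_1,\dots,L_r$ be the Lagrange polynomials for these nodes. Then $\sum_l|L_l(0)|\le C(\varrho)$, where $C(\varrho)$ does not depend on $r$ or on the nodes. One may take $C(4)=9/4$.*

*Proof.* We have
$$
|L_l(0)|=\prod_{i\ne l}\frac{t_i}{|t_i-t_l|}\le\prod_{a=1}^\infty\frac1{1-\varrho^{-a}}\prod_{a=1}^{r-l}\frac1{\varrho^a-1},
$$
and the right-hand side is summable in $r-l$. For $\varrho=4$, the first product is at most $3/2$ and the second is at most $3^{-(r-l)}$. ∎

We shall approximate the rational filters
$$
\psi(\lambda)=\sum_{a=2}^D\binom Da\phi_a\frac{\lambda^at^{D-a}}{(\lambda+t)^D},\qquad t>0,\quad0\le\phi_a\le1. \tag{4.1}
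$$
They are Bernstein polynomials in $\lambda/(\lambda+t)$. We write $x^\psi(b')$ and $R(\psi)$ for (1.2) with $f_i=\psi(\lambda_i)$. The next theorem is deterministic.

**Theorem 4.3.** *Let $\psi$ be given by (4.1), and let $r\ge1$ be an integer. Then*
$$
\operatorname{dist}(x^\psi(b'),\mathcal W_j)\le12\cdot5^D\,2^{-r^2}\,t^{-2}\,\|AA^Tb'\| \tag{4.2}
$$
*in each of the following cases.*

*(a) $j\ge J+\lceil r^2\max\{1,\sigma_{J+1}/\sqrt t\}\rceil$ for some $0\le J\le n$, where $\sigma_{n+1}=0$.*

*(b) $j<n_0$ and $\theta_{j+1}<s$ for some $s>0$, and there are closed intervals $I_1,\dots,I_r\subset(0,t/8]$ with*
$$
\max I_{l+1}\le\tfrac14\min I_l\quad(l<r),\qquad\nu(I_l)\ge50\,\nu([0,2s])\quad(l\le r). \tag{4.3}
$$

*(c) $j\ge n_0$.*

*Proof.* Put $G(\lambda)=\psi(\lambda)/\lambda^2$. Then $x^\psi(b')=G(A^TA)A^TAA^Tb'$. In case (c), $\mathcal W_j$ is invariant under $A^TA$, so the distance is zero.

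The function $G$ vanishes at infinity, and its only possible pole is $-t$. Let $\Gamma$ be the positively oriented circle $|z+t|=t/2$. For $\lambda\ge0$,
$$
G(\lambda)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{G(z)}{\lambda-z}\,dz .
$$
Let $\chi$ be any polynomial of degree at most $j$ whose zeros are all positive. Then
$$
G(\lambda)-\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\chi(\lambda)}{\chi(z)}\frac{G(z)}{\lambda-z}\,dz
$$
is a polynomial in $\lambda$ of degree less than $j$. On $\Gamma$ we have
$$
|\lambda-z|\ge\frac t2,\qquad|\chi(z)|\ge|\chi(-t/2)|,\qquad|G(z)|\le\frac{(|z|+t)^D}{|z|^2|z+t|^D}\le\frac{4\cdot5^D}{t^2}.
$$
Since $\lambda_i\le1$, it follows that
$$
\operatorname{dist}(x^\psi(b'),\mathcal W_j)\le\frac{4\cdot5^D}{t^2}\,\frac{\|\chi\|_\nu}{|\chi(-t/2)|}.
$$
It therefore suffices to find such a $\chi$ with
$$
\|\chi\|_\nu\le\|AA^Tb'\|,\qquad|\chi(-t/2)|\ge2^{r^2}/3. \tag{4.4}
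$$

In case (a) we use the classical deflated Chebyshev polynomial [2]. Let $\Lambda=\max\{t,\lambda_{J+1}\}$ and $d=\lceil r^2\sqrt{\Lambda/t}\rceil$. With $C_d$ the Chebyshev polynomial of degree $d$, put
$$
\chi(\lambda)=C_d(1-2\lambda/\Lambda)\prod_{i\le J}(1-\lambda/\lambda_i).
$$
Then $|\chi(\lambda_i)|\le1$ for every $i$, and
$$
|\chi(-t/2)|\ge C_d(1+t/\Lambda)\ge\tfrac12\big(1+\sqrt{t/\Lambda}\big)^d\ge\tfrac12\,2^{r^2}.
$$

In case (b) take $\chi=\chi_{j+1}$ from Lemma 4.1. It has degree $j$, and $\chi(0)=1$. By Lemma 4.1 and (4.3),
$$
0<\|\chi\|_\nu^2\le2\nu([0,2s])\le\nu(I_l)/25\qquad(l\le r).
$$
This proves the first part of (4.4). It also shows that each $I_l$ contains a point $t_l$ with $|\chi(t_l)|\le1/5$. These points satisfy $t_l/t_{l+1}\ge4$ and $t_l\le4^{-l}t/2$. Hermite's interpolation formula gives
$$
1=\chi(0)=\sum_{l=1}^rL_l(0)\chi(t_l)+\frac1{2\pi\mathrm i}\oint_{|z|=t/2}\frac{\chi(z)}z\prod_{l=1}^r\frac{-t_l}{z-t_l}\,dz .
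$$
By Lemma 4.2, the sum has modulus at most $9/20$. Since the zeros of $\chi$ are positive, the maximum of $|\chi|$ on $|z|=t/2$ is $|\chi(-t/2)|$. Hence
$$
\frac12\le|\chi(-t/2)|\prod_{l=1}^r\frac1{4^l-1}\le\frac32\,2^{-r(r+1)}|\chi(-t/2)|,
$$
which proves the second part of (4.4). ∎

**Remark 4.1.** In [16], a small Ritz value is a symptom of the failure of the Krylov subspace to approximate $\mathcal V_k$. Part (b) shows that it is also a certificate of accuracy for filtered solutions. White noise supplies the masses in (4.3), with $r$ proportional to $\log(t/s)$. The factor $2^{-r^2}$ then decays faster than every power of $s/t$.

We next bound from below the error of every vector in $\mathcal V_k^R$, including vectors chosen with knowledge of $x_{true}$.

**Theorem 4.4.** *For every $A$, $x_{true}$ and $k$,*
$$
\mathbb E\operatorname{dist}(x_{true},\mathcal V_k^R)^2\ge W-\Big(12k\sum_i\gamma_i^2\Big)^{1/2}.
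$$

*Proof.* The variables $X_i=u_i^Tb/\sigma_i\sim N(\xi_i,\eta^2/\lambda_i)$ are independent. In the basis $v_1,\dots,v_n$,
$$
\mathcal V_k^R=\{(f_iX_i)_i:f\in F\},\qquad F=\{(\lambda_i\chi(\lambda_i))_i:\deg\chi<k\},
$$
and the subspace $F$ is not random. Let $\Pi$ be the orthogonal projector onto $\mathcal V_k^R$ in this basis, and put $h_i=\Pi_{ii}$. Then $0\le h_i\le1$ and $\sum_ih_i\le k$.

We use the leave-one-out identity of regression analysis [1]. Let $f^{(i)}$ be the minimum norm minimizer over $F$ of $\sum_{l\ne i}(\xi_l-f_lX_l)^2$, and put $Y_i=\xi_i-f_i^{(i)}X_i$. If $Y_i$ is subtracted from the $i$th entry of $\xi=(\xi_l)_l$, the best approximation to the resulting vector is $(f^{(i)}_lX_l)_l$, whose $i$th residual is zero. Therefore
$$
((I-\Pi)\xi)_i=(1-h_i)Y_i .
$$

Given the $X_l$ with $l\ne i$, the variable $Y_i$ is Gaussian. Its conditional second moment $m_i^2$ is the $i$th term of (1.2) for the filter value $f_i^{(i)}$, so $m_i^2\ge\gamma_i$. For $\gamma_i>0$ put $Z_i=Y_i/m_i$. Then $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4\le3$. Summing over these $i$ and applying the Cauchy–Schwarz inequality, we obtain
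$$
\mathbb E\|(I-\Pi)\xi\|^2\ge\sum_i\gamma_i\,\mathbb E(1-2h_i)Z_i^2\ge W-2\Big(\mathbb E\sum_ih_i^2\Big)^{1/2}\Big(3\sum_i\gamma_i^2\Big)^{1/2}.
$$
Since $\sum_ih_i^2\le k$, the result follows. ∎

## 5. The accuracy of the iterates for the three kinds of ill-posed problems

Throughout this section,
$$
\mathcal L=\log\frac{3+\|x_{true}\|^2/\eta^2}{\delta}.
$$
We first treat moderately and mildly ill-posed problems. Fix a sequence $1\ge\sigma_1\ge\sigma_2\ge\cdots$ with
$$
\lim_{j\to\infty}j^\alpha\sigma_j=\zeta>0,\qquad\alpha>\tfrac14, \tag{5.1}
$$
and suppose that the singular values of $A$ are its first $n$ terms. No separation of the singular values is assumed. Define the effective dimension
$$
N=\max\big\{\mathcal L,\ (R_{mon}/\eta^2)^{1/(2\alpha+1)}\big\}.
$$

**Theorem 5.1.** *Assume (5.1). For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the sequence, with the following property. For all $m\ge n$, $x_{true}$, $\eta>0$, $0<\tau\le1$ and $0<\delta\le1/2$, and every*
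$$
k\ge C\,N^{\alpha/(\alpha+1)}\mathcal L,
$$
*the iterates of Algorithm 1 satisfy*
$$
\mathbb E\|x_k-x_{true}\|^2\le(1+\varepsilon)(1+\tau^2)R_{mon}+\frac{\exp(C\sqrt{\mathcal L})}{\tau^2N^{1/(\alpha+1)}}\;\eta^2N^{2\alpha+1}. \tag{5.2}
$$

*Proof.* Positive constants $c_0,C_0$ depend only on the sequence, and constants $C$ may also depend on $\varepsilon$. We take $\varepsilon$ small and prove (5.2) with $C_0\varepsilon$ in place of $\varepsilon$.

Replacing $N$ by $\max\{N,N_0\}$, with $N_0$ depending on $\varepsilon$, affects only $C$. We may thus assume that $N$ is large and that
$$
R_{mon}\le\eta^2N^{2\alpha+1},\qquad\mathcal L\le N\le C\exp(\mathcal L),
$$
where either the first inequality is an equality or $N\le C\mathcal L$. Put $t=N^{-2\alpha}$. Note that $c_0j^{2\alpha+1}\le S(j)\le C_0j^{2\alpha+1}$.

*Step 1: truncation of the best monotone filter.* Let $f$ attain $R_{mon}$. Put $M_1=\lceil\varepsilon N\rceil$ and $M_2=\lceil N/\varepsilon^2\rceil$. For $M_2<i\le n$, monotonicity gives $\eta^2f_i^2S(M_2)\le R_{mon}$, so $f_i\le C_0\varepsilon$. In particular,
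$$
\sum_{i>M_2}\xi_i^2\le(1-C_0\varepsilon)^{-2}\sum_{i>M_2}(1-f_i)^2\xi_i^2\le2\eta^2N^{2\alpha+1}. \tag{5.3}
$$
Let $f^\circ_i=1$ for $i\le M_1$, $f^\circ_i=f_i$ for $M_1<i\le M_2$, and $f^\circ_i=0$ for $i>M_2$. The first change adds at most $\eta^2S(M_1)$ to the mean square error, and the last is controlled by (5.3). Thus
$$
R(f^\circ)\le R_{mon}+C_0\varepsilon\,\eta^2N^{2\alpha+1}. \tag{5.4}
$$

*Step 2: a rational filter of nearly the same accuracy.* Put $a_\ell=(f^\circ_\ell)^2-(f^\circ_{\ell+1})^2$, with $f^\circ_{n+1}=0$. These weights are nonnegative and sum to one. They vanish unless $\min\{n,M_1\}\le\ell\le M_2$. The noise part of $R(f^\circ)$ equals $\eta^2\sum_\ell a_\ell S(\ell)$.

Let $y_i=\lambda_i/(\lambda_i+t)$. For $M_1\le\ell\le M_2$, the ratio $\lambda_\ell/t$ lies in a compact subset of $(0,\infty)$ determined by $\varepsilon$ and the sequence. We can therefore fix $h>0$, depending only on these, such that $y_\ell\ge3h$ whenever $a_\ell>0$, and such that
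$$
M_1\le\ell\le M_2\ \text{ and }\ y_i\ge y_\ell-2h\quad\Longrightarrow\quad\lambda_i\ge(1-\varepsilon)\lambda_\ell .
$$
For $N$ large, (5.1) shows that the last inequality forces $i\le(1+C_0\varepsilon)\ell$. Hence, whenever $a_\ell>0$,
$$
\sum_{i\le n:\ y_i\ge y_\ell-2h}\lambda_i^{-1}\le(1+C_0\varepsilon)S(\ell). \tag{5.5}
$$
In the remaining case $\ell=n<M_1$, (5.5) is trivial.

Define $\Phi:[0,1]\to[0,1]$ by
$$
\Phi(y)^2=\sum_{\ell:\ y\ge y_\ell-h}a_\ell .
$$
It vanishes on $[0,h]$. If $|y-y_i|\le h$, then
$$
(f_i^\circ)^2\le\Phi(y)^2\le\sum_{\ell:\ y_i\ge y_\ell-2h}a_\ell . \tag{5.6}
$$
Take $D\ge6/h$ and $\phi_a=\Phi(a/D)$ in (4.1). Then $\psi(\lambda_i)=\mathbb E\,\Phi(Y_i/D)$, where $Y_i$ is binomial with parameters $D$ and $y_i$.

Each term of (1.2) is convex in the filter value. So $R(\psi)$ is at most the mean of $R$ at the random filter $(\Phi(Y_i/D))_i$. By (5.5) and (5.6), the events $|Y_i/D-y_i|\le h$ contribute at most $(1+C_0\varepsilon)R(f^\circ)$ in total.

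By Hoeffding's inequality, each complementary event has probability at most $2\exp(-2Dh^2)$. Moreover, $\Phi(Y_i/D)\ne0$ requires $Y_i\ge6$, which has probability at most $(D\lambda_i/t)^6$. The probability that both occur is at most the geometric mean of these two bounds. The complementary events therefore contribute at most
$$
2\exp(-2Dh^2)\|x_{true}\|^2+\sqrt2\exp(-Dh^2)\,D^3t^{-3}\eta^2\sum_i\lambda_i^2 .
$$
Here $\sum_i\lambda_i^2\le C_0$ because $\alpha>1/4$, and $t^{-1}\le\exp(C\mathcal L)$. For $D=\lceil C\mathcal L\rceil$ with $C$ large, the contribution is at most $\eta^2$. With (5.4), this gives
$$
R(\psi)\le R_{mon}+C_0\varepsilon\,\eta^2N^{2\alpha+1}+\eta^2 . \tag{5.7}
$$

*Step 3: the noise supplies the intervals in (4.3).* Choose $r=\lceil C\sqrt{\mathcal L}\rceil$ so large that
$$
12\cdot5^D2^{-r^2}t^{-2}\le\exp(-\mathcal L).
$$
For an integer $\kappa\ge2$ and a number $K\ge1$, put
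$$
N_l=\kappa^l\lceil N\rceil,\qquad I_l=[\lambda_{2N_l},\lambda_{N_l}],\qquad N_*=KN_r,\qquad s=N_*^{-2\alpha}.
$$
By (5.1), we can fix $\kappa$ so that the $I_l$ lie in $(0,t/8]$ and are separated as in (4.3). The constant $K$ will be taken large, depending only on $\varepsilon$ and the sequence.

If $\lambda_n\ge s$, no Ritz value is below $s$, and we let $\Omega$ be the whole sample space. Suppose that $\lambda_n<s$. For $K$ large we then have $n\ge2N_r$, and $\lambda_i\le2s$ implies $i\ge c_0N_*>M_2$.

A normal variable $Y$ of variance at least one satisfies $\mathbb E\exp(-uY^2)\le(1+2u)^{-1/2}$ for $u\ge0$. Chernoff's bound with $u=9/2$ gives
$$
\mathbb P\Big(\sum_{N_l<i\le2N_l}(u_i^Tb')^2\le N_l\eta^2/10\Big)\le\exp(-N_l/2).
$$
Outside these $r$ events,
$$
\nu(I_l)\ge c_0\eta^2N_l^{1-4\alpha}\ge c_0K^{4\alpha-1}\eta^2N_*^{1-4\alpha}\qquad(l\le r). \tag{5.8}
$$

On the other hand,
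$$
\nu([0,2s])\le2\sum_{\lambda_i\le2s}\lambda_i^3\xi_i^2+2\sum_{\lambda_i\le2s}\lambda_i^2(u_i^Te')^2 .
$$
By (5.3) and $s\le t$, the first sum is at most $16s^2\eta^2N_*$. The second equals $4s^2\eta'^2\sum_i\mu_iZ_i^2$, where the $Z_i$ are independent standard normal variables and $\mu_i=\lambda_i^2/(4s^2)\le1$. We have
$$
\sum_i\mu_i\le C_0N_*,\qquad\mathbb E\exp\Big(\tfrac14\sum_i\mu_iZ_i^2\Big)\le\exp\Big(\tfrac12\sum_i\mu_i\Big).
$$
Thus, outside an event of probability at most $\exp(-N_*)$,
$$
\nu([0,2s])\le C_0\eta^2s^2N_*=C_0\eta^2N_*^{1-4\alpha}. \tag{5.9}
$$
The constants in (5.8) and (5.9) do not depend on $K$. For $K$ large, (4.3) therefore holds on an event $\Omega$ that is determined by $b'$ and satisfies
$$
\mathbb P(\Omega^c)\le3\exp(-N)\le3\exp(-\mathcal L).
$$

*Step 4: conclusion.* Take $J=\min\{n,\lceil N^{\alpha/(\alpha+1)}\rceil\}$. Then $\sigma_{J+1}/\sqrt t\le C_0N^{\alpha/(\alpha+1)}$, with the convention of Theorem 4.3 if $J=n$. So case (a) of that theorem holds at an index
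$$
k_1\le CN^{\alpha/(\alpha+1)}\mathcal L .
$$
Let $k\ge k_1$. Let $j$ be the largest index not exceeding $\min\{k_1,n_0\}$ with $\theta_j\ge s$, and put $j=0$ if there is none. Then $j=k_1$, or $j=n_0$, or $\theta_{j+1}<s$. On $\Omega$, one of the three cases of Theorem 4.3 applies, so
$$
\operatorname{dist}(x_{true},\mathcal W_j)\le\|x^\psi(b')-x_{true}\|+\exp(-\mathcal L)\|AA^Tb'\|. \tag{5.10}
$$
Since $s^{-1}\le\exp(C\sqrt{\mathcal L})N^{2\alpha}$, (2.2) gives
$$
2\sum_{i\le j}T_i^2\le4\eta''^2\frac{k_1}s\log\frac{k_1^2}{s\delta}\le\frac{\exp(C\sqrt{\mathcal L})}{\tau^2N^{1/(\alpha+1)}}\,\eta^2N^{2\alpha+1}. \tag{5.11}
$$

Apply (3.3) with this $j$ on $\Omega$, and with $j=0$ on $\Omega^c$. We have
$$
\mathbb E\|x^\psi(b')-x_{true}\|^2\le(1+\tau^2)R(\psi),\qquad\mathbb E\|AA^Tb'\|^2\le\|x_{true}\|^2+C_0\eta^2,
$$
and $\mathbb P(\Omega^c)\|x_{true}\|^2\le3\eta^2$. Square (5.10) using $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. It follows that $\mathbb E\|x_k-x_{true}\|^2$ is at most
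$$
(1+\varepsilon)(1+\tau^2)R(\psi)+C\tau^{-2}\eta^2
$$
plus the right-hand side of (5.11).

Finally insert (5.7). The term $C_0\varepsilon\eta^2N^{2\alpha+1}$ either equals $C_0\varepsilon R_{mon}$ or, when $N\le C\mathcal L$, is absorbed by (5.11). ∎

**Remark 5.1.** Let $\eta\to0$ with $\|x_{true}\|$ bounded, and choose
$$
\tau=1/\log(1/\eta),\qquad\eta\le\delta\le\tfrac12 . \tag{5.12}
$$
Then $\mathcal L=O(\log(1/\eta))$, and $\tau^{-2}\exp(C\sqrt{\mathcal L})$ grows more slowly than every power of $1/\eta$. If $N\ge\eta^{-c}$ for some $c>0$, the last term of (5.2) is $o(R_{mon})$. The algorithm does not use $\varepsilon$, $\alpha$, $N$ or any information on $x_{true}$. For extremely smooth solutions, with $N$ growing only logarithmically, the last term need not be negligible.

**Corollary 5.2.** *Assume (5.1) and the Picard model (1.4) with $2\alpha\beta>1$. Put*
$$
k_0=(\zeta^{1+\beta}/\eta)^{1/(\alpha(1+\beta))},\qquad\omega=\frac{2\alpha+1}{2\alpha(1+\beta)}\in(0,1).
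$$
*Let $\eta\to0$ with (5.12), $n/k_0\to\infty$ and $k/(k_0^{\alpha/(\alpha+1)}\log k_0)\to\infty$. Then*
$$
\mathbb E\|x_k-x_{true}\|^2\le(1+o(1))W,\qquad\frac W{R_{tsvd}}\to\frac{\pi\omega(1-\omega)}{\sin\pi\omega}\in\Big[\frac\pi4,1\Big). \tag{5.13}
$$
*If in addition $k=o(k_0)$, then*
$$
\frac{\mathbb E\operatorname{dist}(x_{true},\mathcal V_k^R)^2}{W}\to1,\qquad\frac{\operatorname{dist}(x_{true},\mathcal V_k)^2}{W}\to\infty. \tag{5.14}
$$

*Proof.* Put $a=2\alpha(1+\beta)$ and $E_0=\zeta^{2\beta}k_0^{1-2\alpha\beta}$. Under (1.4), $R_{tsvd}=\sum_i\min\{\xi_i^2,\eta^2/\lambda_i\}$ for small $\eta$. Substituting $i=uk_0$ and using dominated convergence, we get
$$
\frac W{E_0}\to\int_0^\infty\frac{u^{2\alpha}\,du}{1+u^a}=\frac\pi{a\sin\pi\omega},\qquad
\frac{R_{tsvd}}{E_0}\to\int_0^\infty\min\{u^{2\alpha},u^{-2\alpha\beta}\}\,du=\frac1{a\omega(1-\omega)}.
$$
Since $R_{mon}=W$, the number $N$ is of order $k_0$. Theorem 5.1 now gives (5.13).

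We have $\max_i\gamma_i=O(W/k_0)$, so Theorem 4.4 gives
$$
\mathbb E\operatorname{dist}(x_{true},\mathcal V_k^R)^2\ge\big(1-O(\sqrt{k/k_0})\big)W .
$$
For the opposite inequality, apply Theorem 5.1 to the problem with noise level $\eta/\sqrt{1+\tau^2}$. Its vector $b'$ has the same distribution as $b$, its iterate $x_{k-1}$ lies in $\mathcal K_k(A^TA,A^Tb')$, and its value of $W$ is no larger. Finally, $\operatorname{dist}(x_{true},\mathcal V_k)^2=\sum_{i>k}\xi_i^2$ is of order $k^{1-2\alpha\beta}$. ∎

**Remark 5.2.** The number $k_0$ is asymptotically the best TSVD index. Relation (5.14) determines the approximation accuracy of $\mathcal V_k^R$ for $x_{true}$, and shows that it is far better than that of $\mathcal V_k$. Under the assumptions of the corollary, no solver with iterates in $\mathcal V_k^R$ and $k=o(k_0)$ is asymptotically more accurate than Algorithm 1. This includes LSQR, CGME, LSMR and their hybrid variants, even with parameters chosen from $x_{true}$.

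For the next result, fix $\beta,M>0$ and let
$$
\mathcal E=\Big\{x_{true}:\sum_i\sigma_i^{-2\beta}\xi_i^2\le M^2\Big\},\qquad N_\eta=\eta^{-2/(2\alpha(1+\beta)+1)}.
$$
We use Pinsker's theorem [22] in the following form; see [5, 6]. Under (5.1) with $n=\infty$, the minimax mean square error over $\mathcal E$, among all estimators, is of order $\eta^2N_\eta^{2\alpha+1}$. It is asymptotically equal to $\sup_{\mathcal E}R(f)$ for a monotone filter $f_i=\max\{0,1-c_\eta\sigma_i^{-\beta}\}$.

**Corollary 5.3.** *Assume (5.1). Let $\eta\to0$ with (5.12), $n/N_\eta\to\infty$ and $k/(N_\eta^{\alpha/(\alpha+1)}\log N_\eta)\to\infty$. Then*
$$
\sup_{\mathcal E}\mathbb E\|x_k-x_{true}\|^2=(1+o(1))\inf_{\tilde x}\sup_{\mathcal E}\mathbb E\|\tilde x-x_{true}\|^2,
$$
*where the infimum is over all estimators.*

*Proof.* Discarding the coordinates beyond $n$ changes the minimax error by at most $M^2\sigma_n^{2\beta}=o(\eta^2N_\eta^{2\alpha+1})$. Uniformly on $\mathcal E$, the quantity $R_{mon}$ is at most the maximal error of Pinsker's filter, $N=O(N_\eta)$, and $\mathcal L=O(\log N_\eta)$. Theorem 5.1 gives the upper bound. The lower bound holds because randomization cannot lower a mean square error. ∎

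We turn to severely ill-posed problems, for which we do not obtain the constant one.

**Theorem 5.4.** *Suppose that $\sigma_1=1$ and $1<\rho\le\sigma_i/\sigma_{i+1}\le\rho'$ for all $i<n$. There is $C=C(\rho,\rho')$ such that, for every $x_{true}$, with probability at least $1-5\delta$,*
$$
\|x_k-x_{true}\|^2\le C\tau^{-2}\delta^{-3}\mathcal L\,R_{tsvd}\qquad\text{for all }k\ge C\mathcal L .
$$

*Proof.* Positive constants $c,C$ depend only on $\rho$ and $\rho'$. Almost surely $n_0=n$. Let $j\ge1$ be the smallest index with $\sum_{i>j}\xi_i^2\le\eta^2/\lambda_j$. By minimality, $j\le C\mathcal L$ and $\lambda_j^{-1}\le C\exp(\mathcal L)$.

A TSVD filter with at least $j$ terms has noise part at least $\eta^2/\lambda_j$. One with fewer terms has squared bias greater than $\eta^2/\lambda_{j-1}$. Hence
$$
\eta^2/\lambda_j\le CR_{tsvd}. \tag{5.15}
$$

Consider the polynomial
$$
f(\lambda)=1-(1+S(j)\lambda)\prod_{i\le j}(1-\lambda/\lambda_i).
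$$
It has degree $j+1$ and $f(0)=f'(0)=0$, so $x^f(b')\in\mathcal W_j$. It equals one at $\lambda_1,\dots,\lambda_j$. On $[0,\lambda_j]$ the product lies between $\max\{0,1-S(j)\lambda\}$ and $\exp(-S(j)\lambda)$, so $0\le f\le\min\{1,S(j)^2\lambda^2\}$ there. Therefore
$$
\mathbb E\|x^f(b')-x_{true}\|^2\le\sum_{i>j}\xi_i^2+\eta'^2\Big(S(j)+S(j)^2\sum_{i>j}\lambda_i\Big)\le\frac{C\eta^2}{\lambda_j}.
$$
By Markov's inequality, $\operatorname{dist}(x_{true},\mathcal W_j)^2\le C\eta^2/(\delta\lambda_j)$ with probability at least $1-\delta$.

We now bound $\theta_j$ from below. The polynomial $\chi_j$ of Lemma 4.1 has degree $j-1$ and $\chi_j(0)=1$. Interpolation at $\lambda_1,\dots,\lambda_j$ and Lemma 4.2 show that $|\chi_j(\lambda_i)|\ge c$ for some $i\le j$. Thus
$$
c\min_{i\le j}\nu_i\le\|\chi_j\|_\nu^2\le2\nu([0,2\theta_j]).
$$
The bound on the normal density gives $\mathbb P(\nu_i\le u^2\eta^2\lambda_j^2)\le u\lambda_j/\lambda_i$. Summing over $i\le j$, we obtain $\min_{i\le j}\nu_i\ge c\delta^2\eta^2\lambda_j^2$ with probability at least $1-\delta$.

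If $2\theta_j<\lambda_j$, then
$$
\nu([0,2\theta_j])\le2\theta_j\sum_{i>j}\lambda_i(u_i^Tb')^2 .
$$
The last sum has mean at most $C\eta^2\lambda_j$, so it is at most $C\eta^2\lambda_j/\delta$ with probability at least $1-\delta$. On these events $\theta_j\ge c\delta^3\lambda_j$, which is also true if $2\theta_j\ge\lambda_j$.

The Ritz values are separated by the $\lambda_i$, so every interval $[u,2u]$ contains at most $C$ of them. The trace in (2.2) is therefore at most $C/\theta_j$, and
$$
\sum_{i\le j}T_i^2\le C\tau^{-2}\delta^{-3}\mathcal L\,\eta^2/\lambda_j .
$$
Combine these estimates with (3.2) and (5.15). ∎

**Remark 5.3.** Tsybakov [25] showed that adaptation to unknown exponential smoothness costs a logarithmic factor in mean square for severely ill-posed problems. So a full analogue of Theorem 5.1 should not be expected here. We do not claim that the factor in Theorem 5.4 is sharp.

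## 6. Conclusions

For Gaussian white noise of known level, semi-convergence is not an intrinsic feature of Krylov solvers. If the subspace and the coordinates of the iterate are computed from independent copies of the data, a short recurrence gives errors that, with high probability, never increase. For power-law singular values, the errors decrease to those of the best monotone filter, with leading constant one and the remainder in (5.2). Under the Picard model this is the best accuracy of any filter. It is reached after about $k_0^{\alpha/(\alpha+1)}$ iterations, up to a logarithmic factor, whereas the best TSVD solution uses $k_0$ singular vectors and is asymptotically less accurate.

The results have several limits. They assume exact arithmetic and an exactly known noise variance, and they concern a new solver rather than the iterates of LSQR. We have not optimized the remainder in (5.2), and we report no numerical experiments, so the noise level at which the asymptotic gain becomes visible is not known. Stopping is no longer needed to protect the accuracy, but we give no rule for detecting that the final accuracy has been reached. Such a rule, an estimated noise level, and the effect of rounding errors remain to be studied.
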